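\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{x^\star}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rev}{rev}

\title{Structured Bandits with Movement Costs:\\ Minimax Regret and Cyclic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of adversarial bandits with movement costs for every finite metric space and every symmetric convex class of losses that contains the constants. Up to factors logarithmic in the horizon $T$ and the number of actions, the regret is given by a static linear program. The program asks for the cheapest set of pairwise comparisons that certifies a near-optimal action, where a comparison costs the distance between its two actions plus their suboptimality. Up to an additive $T^{2/3}$, the same formula holds without symmetry if the losses are Lipschitz in the metric, as they always are under unit switching costs.

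For $\alpha$-H\"older losses on $[0,1]^D$ the formula gives the exact exponent, and shows that movement leaves it unchanged if and only if $\alpha\le1$. For linear losses it replaces the number of actions in the known bounds by the dimension. As an application, we show that a seller facing adversarial patient buyers can compete with the best \emph{cyclic price schedule} with regret $\tO(T^{2/3})$. This rate is optimal, and was previously known only against the best fixed price.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem, a learner picks one of $k$ actions on each of $T$ rounds and sees only the loss of the action it picked. The optimal regret against the best fixed action is $\tTheta(\sqrt{kT})$ \cite{ACFS}. Charging for changes of action gives the problem a state, and a unit charge raises the regret to $\tTheta(k^{1/3}T^{2/3})$ \cite{DDKP}. Koren, Livni and Mansour \cite{KLM1,KLM2} let the charge be a distance. They settled the case of arbitrary bounded losses, and found that for Lipschitz losses on a cube, movement does not change the rate.

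A large action set is learnable only when the losses have structure: they may be smooth, linear in known features, or convex. Without movement costs, a general theory relates such structure to the regret \cite{FRSS,Lat}. With movement costs, tight bounds have been proved one class at a time. The difficulty is that the problem has two geometries. The metric says which moves are cheap, the loss class says which observations are informative, and the two need not be related.

Our main result is a single formula that accounts for both. Suppose that a fixed loss function can be examined only through noisy comparisons of two actions, each priced at the distance between them plus their suboptimality. Let $\Cert(\eps)$ be the worst-case price of certifying that the best action is $\eps$-optimal. We prove that for every metric and every symmetric convex class containing the constants, the minimax regret is
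\[
\inf_\eps\ \{\eps T+\Cert(\eps)\}
\]
up to logarithmic factors. The quantity $\Cert(\eps)$ involves no trajectory and no changing losses. In particular, the learner's travel from one comparison to the next does not appear in it.

For $\alpha$-H\"older losses on $[0,1]^D$, the formula shows that Lipschitz losses are exactly the threshold up to which movement is free. For example, when $\alpha=D=2$ the regret is $\tTheta(T^{5/7})$. It is $\tTheta(T^{2/3})$ without movement costs, while both batching \cite{ADT} and the algorithm of \cite{KLM2} give $\tO(T^{3/4})$.

Our main application is to pricing with patient buyers \cite{FKLMZ,KLM1}. Those works compete with the best fixed price, but patience is what allows a seller to beat every fixed price. Suppose that a buyer is equally likely to have value $1$ and no patience, or value $1/2$ and one day of patience. A fixed price earns at most $1/2$ per buyer, whereas alternating between $1$ and $1/2$ earns $5/8$. We compete with all schedules of bounded period, against adversarial buyers, with regret $\tO(T^{2/3})$.

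Our upper bounds are information-theoretic. They use the minimax theorem, and we make no claim about running time.

\subsection{Related Work}

The closest results are those of Koren, Livni and Mansour. They treat the interval in \cite{KLM1}. In \cite{KLM2} they give tight bounds for arbitrary bounded losses on finite metric spaces, and for Lipschitz losses on spaces of dimension at least one. Their algorithm keeps a separate estimate for each action, so it cannot exploit further structure. Switching costs have also been studied for combinatorial bandits \cite{DT}. Adversarial kernel bandits were recently analyzed without movement costs \cite{Iwa,ZQSJ}.

Our lower bound uses the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{DDKP}. We use it to extract a certificate from any learner with low regret.

Our upper bound pays for the variance of an estimate by reacting to the losses inside a block. This principle is due to Cesa-Bianchi et al.\ \cite{CCCEFK}, who characterize feedback graphs with switching costs. It also underlies Gan's sharp bound for unit switching costs \cite{Gan}, and our betting procedure is a two-action form of Gan's detours. Randomizing between two actions to cancel a common offset appears in \cite{KK}. The passage to a Bayesian problem follows \cite{RVR,BDKP}. The program defining $\Cert(\eps)$ is modeled on that of Graves and Lai \cite{GL} for stochastic problems, and plays the role that the decision-estimation coefficient \cite{FRSS} plays without movement.

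Feldman et al.\ \cite{FKLMZ} introduced online pricing with patient buyers, and \cite{KLM1} obtained the optimal rate against fixed prices. Besbes and Lobel \cite{BL} showed that for a known stationary population, some optimal schedule is cyclic with period at most twice the maximal patience. Mashiah, Attias and Mansour \cite{MAM} learn price sequences when the buyers are i.i.d.

\section{Setup and Formal Statement of Results}

\subsection{Structured Bandits with Movement Costs}

Let $K$ be a set of $k\ge2$ actions with a metric $\Delta:K^2\to[0,1]$. We allow distinct actions to be at distance zero. A \emph{loss class} is a closed convex set $\F\subseteq[-1,1]^K$ that contains the constant functions $1$ and $-1$. It is \emph{symmetric} if $\F=-\F$. It is \emph{Lipschitz} if $|f(x)-f(y)|\le2\Delta(x,y)$ for all $f\in\F$ and $x,y\in K$.

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\F$, where $T\ge2$. On round $t$ the learner picks $x_t\in K$ and observes only $\ell_t(x_t)$. The minimax regret is
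\[
R_T=\inf_{\text{learner}}\ \sup_{\ell_{1:T},\,z\in K}\
\E\Big[\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(z)\big)+\sum_{t=2}^T\Delta(x_{t-1},x_t)\Big].
\]
In formal statements, $\tO$ and $\tTheta$ hide powers of $\log T$.

\paragraph{Certificates.}
Write $g_f(x)=f(x)-\min f$ for the gap of $x$. For a pair $e=(x,y)$ let
\[
\Delta(e)=\Delta(x,y),\qquad g_f(e)=g_f(x)+g_f(y),\qquad \partial_eh=h(x)-h(y).
\]
A \emph{design} assigns a weight $w_e\ge0$ to each pair, to be thought of as a number of comparisons. The \emph{energy} of a function $h$ is $\En_w(h)=\sum_ew_e(\partial_eh)^2$.

Let $f\in\F$ and let $\xs$ minimize $f$. A design $w$ is an \emph{$\eps$-certificate} for $(f,\xs)$ if
\[
\En_w(f'-f)\ge1\qquad\text{for every }f'\in\F\text{ with }g_{f'}(\xs)\ge\eps .
\]
Its \emph{price} is $\sum_ew_e\big(\Delta(e)+g_f(e)+\eps\big)$. Certificates exist, since weight $\eps^{-2}$ on every pair gives one. Define
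\[
\Cert(\eps)=\sup_{f,\xs}\ \inf\{\text{price of an $\eps$-certificate for }(f,\xs)\},
\qquad
\Phi_T=\inf_{\eps\ge1/T}\{\eps T+\Cert(\eps)\}.
\]

\begin{theorem}\label{thm:main}
The following hold for every finite metric space, with universal constants.
\begin{enumerate}
\item[(a)] If the loss class is symmetric or Lipschitz, then $R_T=O(\Phi_T\log k\log T)$.
\item[(b)] If the loss class is symmetric, then $\Phi_T=O\big((R_T+1)\log^3T\big)$. For every loss class, $\Phi_T=O\big((R_T+T^{2/3})\log^3T\big)$.
\end{enumerate}
\end{theorem}

By \cite{DDKP}, the term $T^{2/3}$ costs only a logarithmic factor whenever the problem contains a two-armed bandit with a constant switching cost. The hypothesis in (a) cannot be removed (Section~\ref{sec:need}).

Under unit switching costs every class is Lipschitz, and for $\eps\le 1$ every comparison of distinct actions has price $\Theta(1)$. In that case $\Cert(\eps)$ simply counts comparisons.

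\paragraph{Linear losses.}
Let $N(r)$ be the least number of sets of diameter at most $r$ that partition $K$, and let
\[
\Lambda_d=\sup_{0<r\le1}\ r\cdot\min\{d,\,N(r)-1\}.
\]

\begin{theorem}\label{thm:lin}
If $\F$ lies in a linear space of dimension $d$, then
\[
R_T=\tO\Big(\sqrt{dT\log k}+(\Lambda_d\log k)^{1/3}\,T^{2/3}\Big).
\]
\end{theorem}

No relation between the linear space and the metric is assumed. Taking $d=k$ recovers the bounds of \cite{KLM1,KLM2} for finite spaces, up to logarithmic factors.

\paragraph{Continuum-armed bandits.}
Let $K=[0,1]^D$, $\Delta(x,y)=\|x-y\|_\infty$, $\alpha>0$ and $j=\lceil\alpha\rceil-1$. The $\alpha$-H\"older class consists of the functions whose partial derivatives of orders $0,\dots,j$ are bounded by $1$, and whose derivatives of order $j$ are $(\alpha-j)$-H\"older with constant $1$.

\begin{theorem}\label{thm:holder}
For fixed $\alpha>0$ and $D\ge1$, the $\alpha$-H\"older class has
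\[
R_T=\begin{cases}
\tTheta\big(T^{1-\alpha/(2\alpha+D)}\big)&\text{if }\alpha\le1,\\[2pt]
\tTheta\big(T^{1-\alpha/(3\alpha+D-1)}\big)&\text{if }\alpha>1.
\end{cases}
\]
Without movement costs, the first expression is the minimax regret for every $\alpha$.
\end{theorem}

\subsection{Adaptive Pricing}

We use the model of \cite{KLM1}. On day $s=1,\dots,T$ a buyer arrives with value $v_s\in[0,1]$ and patience $\tau_s\in\{0,\dots,\tau\}$, both fixed in advance by an adversary. By then the seller must have announced prices $p_s,\dots,p_{s+\tau}\in[0,1]$. The buyer pays $\min\{p_s,\dots,p_{s+\tau_s}\}$ if this is at most $v_s$, and otherwise pays nothing. The seller observes only this payment, denoted $\rev_s(p)$, at the end of day $s$.

\begin{theorem}\label{thm:price}
For every integer $P\ge\max\{\tau,1\}$ there is a seller such that, for every sequence of buyers and every price sequence $x$ of period at most $P$,
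\[
\sum_{s=1}^T\rev_s(x)-\E\sum_{s=1}^T\rev_s(p)=\tO\big(P^2\,T^{2/3}\big).
\]
\end{theorem}

With $P=2\tau$ the benchmark includes the optimal schedules of \cite{BL}. The exponent $2/3$ is optimal already for impatient buyers and a fixed price \cite{KL}. We have not optimized the power of $P$.

\section{Overview of the approach and techniques}

\paragraph{Information comes from comparisons.}
The adversary may add a drifting constant to all losses. If the drift is a multi-scale random walk, each observation is only a noisy comparison with one earlier action. By the triangle inequality, the total length of these comparisons exceeds the learner's movement by at most a logarithmic factor. So a learner with low regret yields a cheap certificate.

\paragraph{Repeating a comparison.}
Conversely, a learner could draw a fresh pair from a certificate on every round, but it would then pay to travel between pairs. We draw one pair per block of about $1/\eps$ rounds, and oscillate between its two actions $n$ times. The number $n$ is chosen so that the whole measurement costs $O(1)$. Travel then costs $O(\eps T)$ in total, in any metric.

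\paragraph{Paying for the variance.}
Against changing losses, $n$ repetitions are not $n$ independent samples. Their average has second moment about $1/n+\bar\delta^2$, where $\bar\delta$ is the mean loss difference over the $n$ rounds. However, a persistent difference can be exploited. A learner who looks at one random round and shifts if the loss was high gains order $n\bar\delta^2$, at cost $O(1)$. We place such bets on each pair in proportion to its influence on the estimates, and the $\bar\delta^2$ terms cancel.

\paragraph{Saturation.}
Repetition is wasteful if a certificate relies on a large signal at a rarely sampled pair. In a Lipschitz class, large signals occur only on pairs that are expensive anyway. In a symmetric class, a large signal with its sign reversed is an opportunity that the certificate must already detect. This is the only place where the upper bound uses either hypothesis.

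\paragraph{From pricing to bandits.}
We cut a cyclic schedule at days on which its price is lowest. Changing schedules at such a day costs at most the change in the lowest price. So although there are exponentially many schedules, the metric is essentially one-dimensional. The revenue lies in a linear space of polynomial dimension, and Theorem~\ref{thm:lin} applies.

\section{The Measure-and-Bet Strategy}

This section proves the following bound.

\begin{theorem}\label{thm:upper}
If $\F$ is symmetric or Lipschitz, then for every $\eps\in(0,1]$,
\[
R_T\le 11\eps T+21+5000\,\Cert(\eps)\log_2(4/\eps)\log k .
\]
\end{theorem}

Theorem~\ref{thm:main}(a) follows, since for $\eps>1$ we may use the trivial bound $R_T\le2T$.

Fix $\eps$ and a number $\bar C>\Cert(\eps)$. Let $B$ be the power of two in $[2/\eps,4/\eps)$, and let $\Gamma=2\bar C\log_2B$. Appending zero losses cannot decrease the regret, so we may assume that the game consists of $\lceil T/B\rceil$ full blocks of $B$ rounds.

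Our learner rounds each observed loss to a random sign $b_t\in\{\pm1\}$ with mean $\ell_t(x_t)$, and uses only these signs. There are finitely many deterministic maps from sign histories to actions, and the regret is bounded. By the minimax theorem, it therefore suffices to bound the expected regret when $(z,\ell_{1:T})$ is drawn from a known, finitely supported prior. The strategy for such a prior is shown below. Its ingredients are defined in the next two subsections.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{The Measure-and-Bet strategy.} At the start of each block:
\begin{enumerate}
\item Let $\bar\ell$ be the average of the $B$ losses of the block. Under the current posterior, let $\pi$ be the law of $z$, let $f=\E\bar\ell$ and $f_z=\E[\bar\ell\mid z]$, and let $\xs$ minimize $f$. (If $\pi_z=0$, put $f_z=f$.)
\item Take $e_i,n_i,\mu_i,\lambda_{zi}$ from Lemma~\ref{lem:exp}, and set
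\[
\kappa_i=\textstyle\sum_z\pi_z\lambda_{zi}^2,\qquad \beta_i=2\Gamma\mu_i\kappa_i/B .
\]
The \emph{$i$-intervals} are the $B/n_i$ consecutive intervals of length $n_i$ that make up the block.
\item Choose one of the following options.
\begin{itemize}
\item With probability $\mu_i$, \emph{measure} $e_i$ on one uniformly random $i$-interval, and play $\xs$ elsewhere.
\item With probability $\beta_i$, \emph{bet} on $e_i$ separately in every $i$-interval.
\item With the remaining probability, play $\xs$ throughout.
\end{itemize}
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Measuring and betting}

Consider a pair $e=(x,y)$ and an interval of $n$ rounds, numbered $1,\dots,n$. Identify $x$ with the sign $+1$ and $y$ with $-1$.

To \emph{measure} $e$, play independent uniform signs $\sigma_1,\dots,\sigma_n$ and record $Z=\frac2n\sum_t\sigma_tb_t$.

To \emph{bet} on $e$, draw a uniform sign $\sigma$ and a uniform round $s$, and play $\sigma$ through round $s$. For the remaining rounds, move to the other action if $b_s=1$ and stay if $b_s=-1$.

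\begin{lemma}\label{lem:prim}
Fix the losses. Let $\bar\delta=\frac1n\sum_t\partial_e\ell_t$ and $H=\frac12\sum_t(\ell_t(x)+\ell_t(y))$. A measurement has expected loss $H$, and satisfies
\[
|Z|\le2,\qquad \E Z=\bar\delta,\qquad \E Z^2\le\bar\delta^2+4/n .
\]
A bet moves at most once inside the interval, and has expected loss at most $H+\frac12-\frac n8\bar\delta^2$.
\end{lemma}

\begin{proof}
Let $\delta_t=\partial_e\ell_t$. In a measurement, the variables $2\sigma_tb_t\in\{\pm2\}$ are independent with means $\delta_t$, which gives the claims.

In a bet, the sign played after round $s$ is $-\sigma b_s$, whose mean given $s$ is $-\delta_s/2$. Playing a sign $\sigma'$ on round $t$ costs $\sigma'\delta_t/2$ more than the average of the two actions. So the expected loss minus $H$ equals
\[
-\frac1{4n}\sum_{s<t}\delta_s\delta_t=\frac1{8n}\sum_t\delta_t^2-\frac n8\bar\delta^2\le\frac12-\frac n8\bar\delta^2.\qedhere
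\]
\end{proof}

\subsection{From certificates to experiments}

In the next lemma, $A_z$ bounds the regret of staying at $\xs$ when the comparator is $z$. The numbers $\lambda_{zi}$ are the coefficients of a linear test for $z$.

\begin{lemma}\label{lem:exp}
Let $f\in\F$ have minimizer $\xs$, and let $f_z\in\F$ for $z\in K$. There is a finite list of pairs $e_i$, lengths $n_i$ dividing $B$, and weights $\mu_i\ge0$ such that
\begin{equation}\label{eq:cheap}
\sum_i\mu_i\le\tfrac12,\qquad n_i\big(\Delta(e_i)+g_f(e_i)\big)\le5 .
\end{equation}
Moreover, for each $z$ there are $A_z\ge0$ and $\lambda_{zi}\in[-1,1]$ with
\begin{align}
B\,g_{f_z}(\xs)&\le8A_z+16,\label{eq:gap}\\
\Gamma\sum_i\mu_i\lambda_{zi}\,\partial_{e_i}(f_z-f)&\ge A_z/2,\label{eq:signal}\\
\Gamma\sum_i\mu_i\lambda_{zi}^2/n_i&\le A_z/4,\label{eq:noise}\\
\Gamma\sum_i\mu_i\lambda_{zi}^2&\le B/4.\label{eq:room}
\end{align}
\end{lemma}

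By \eqref{eq:room} we have $\sum_i\beta_i\le\frac12$, so the strategy is well defined.

\begin{proof}
Let $\theta$ range over the powers of two in $[1/B,1/4]$. Since $0\in\F$, we have $\theta f\in\F$. Choose an $\eps$-certificate $w^\theta$ for $(\theta f,\xs)$ of price at most $\bar C$. For $i=(\theta,e)$ set
\[
e_i=e,\qquad c^\theta_e=\Delta(e)+\theta g_f(e)+\eps,\qquad \mu_i=w^\theta_ec^\theta_e/\Gamma,
\]
and let $n_i$ be the least element of $\{1,2,4,\dots\}$ with $n_i\ge\theta/c^\theta_e$. The number $\theta B$ belongs to this set and is at least $\theta/\eps$. Hence $n_i\le\theta B$, and $n_i$ divides $B$.

There are at most $\log_2B$ values of $\theta$, so $\sum_i\mu_i\le\frac12$. If $n_i=1$, the second part of \eqref{eq:cheap} holds because gaps are at most $2$. Otherwise $n_i<2\theta/c_e^\theta$, and it holds because $\theta(\Delta(e)+g_f(e))\le c^\theta_e$.

Fix $z$ and let $a=g_{f_z}(\xs)\le2$. If $a<4\eps$, take $A_z=0$ and all $\lambda_{zi}=0$. Otherwise let $\theta$ be the power of two with $\eps\le\theta a<2\eps$. It lies in $[1/B,1/4]$. Put $A_z=1/\theta$. In both cases \eqref{eq:gap} holds, since $B<4/\eps$.

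In the second case, we claim that there is $s\in(0,\theta]$ for which $h=s(f_z-f)$ satisfies
\begin{equation}\label{eq:tame}
\En_{w^\theta}(h)\ge1\qquad\text{and}\qquad|\partial_eh|\le2c^\theta_e\ \text{ for all }e .
\end{equation}
Try $s=\theta$. Then $\theta f+h=\theta f_z$ lies in $\F$ and has gap $\theta a\ge\eps$ at $\xs$, so the first condition holds. If $\F$ is Lipschitz, then $|\partial_eh|\le4\theta\Delta(e)$, so the second holds too.

If $\F$ is symmetric and the second condition fails, decrease $s$ until $\max_e|\partial_eh|/c_e^\theta=2$. One endpoint $x$ of a maximizing pair $e$ then satisfies
\[
|h(x)-h(\xs)|\ge c^\theta_e\ge\eps+\theta g_f(x).
\]
Hence one of the functions $f'=\theta f\pm h$ has $f'(\xs)-f'(x)\ge\eps$. Both lie in $\F$, by symmetry and $\theta+2s\le1$. So again $\En_{w^\theta}(h)\ge1$, which proves the claim.

Write $E=\En_{w^\theta}(h)$. Set $\lambda_{zi}=\partial_eh/(2c_e^\theta E)$ for $i=(\theta,e)$, and $\lambda_{zi}=0$ at the other values of $\theta$. By \eqref{eq:tame}, $|\lambda_{zi}|\le1$. The left side of \eqref{eq:signal} equals $1/(2s)\ge A_z/2$. Since $1/n_i\le c^\theta_e/\theta$, the left side of \eqref{eq:noise} is at most $1/(4\theta E)\le A_z/4$. Finally, \eqref{eq:room} follows from \eqref{eq:noise} and $n_i\le\theta B$.
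\end{proof}

\subsection{Bounding the regret of a block}

Condition on the history before a block. Let $r$ be the expected regret against $z$ in the block, including all its moves and the move into its first action. Let $I$ be the mutual information between $z$ and the block's transcript, which consists of the learner's random choices and the signs $b_t$.

\begin{lemma}\label{lem:block}
We have $r\le21+2500\,\Gamma I$.
\end{lemma}

\begin{proof}
Let $V_i$ be the expectation of $\bar\delta^2$ for the pair $e_i$, over the losses and a uniformly random $i$-interval. Put
\[
A=\sum_z\pi_zA_z,\qquad Q=\Gamma\sum_i\mu_i\kappa_iV_i .
\]

We first bound $r$. By \eqref{eq:gap}, moving to $\xs$ and staying there has regret at most
\[
1+B\sum_z\pi_z\big(f_z(\xs)-f_z(z)\big)\le8A+17 .
\]
On a uniformly random $i$-interval, the quantity $H$ of Lemma~\ref{lem:prim} exceeds the loss of $\xs$ by $n_ig_f(e_i)/2$ in expectation. A measurement therefore adds at most
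\[
n_ig_f(e_i)/2+n_i\Delta(e_i)+2\le7
\]
to the regret, where the last term pays for entering and leaving the interval. Measurements have total probability at most $\frac12$.

A betting block makes at most two moves per interval. By Lemma~\ref{lem:prim} and \eqref{eq:cheap}, it adds at most
\[
\frac B{n_i}\Big(\frac52+\frac12+2-\frac{n_iV_i}8\Big)=\frac{5B}{n_i}-\frac{BV_i}8 .
\]
Weighting by $\beta_i$ and using \eqref{eq:noise}, the bets add at most $\frac52A-\frac14Q$. Altogether,
\begin{equation}\label{eq:r}
r\le21+11A-Q/4 .
\end{equation}

We next bound $I$. Suppose that the learner measures $e_i$. By Lemma~\ref{lem:prim},
\[
\E[Z\mid z]=\partial_{e_i}f_z,\qquad \E Z=\partial_{e_i}f,\qquad \E Z^2\le V_i+4/n_i .
\]
Let $\eta=1/100$. We apply the inequality $\mathrm{KL}(\nu'\|\nu)\ge\E_{\nu'}\phi-\log\E_\nu e^\phi$ to $\phi=\eta\lambda_{zi}(Z-\E Z)$. Here $|\phi|\le1$, so $e^\phi\le1+\phi+\phi^2$, and we get
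\[
\mathrm{KL}\big(\text{law of $Z$ given }z\,\big\|\,\text{law of }Z\big)
\ge\eta\lambda_{zi}\,\partial_{e_i}(f_z-f)-\eta^2\lambda_{zi}^2(V_i+4/n_i).
\]
The option is chosen independently of $z$. So $I$ is at least the sum of these divergences with weights $\mu_i\pi_z$. By \eqref{eq:signal} and \eqref{eq:noise},
\[
\Gamma I\ge\eta A/2-\eta^2(A+Q).
\]
Thus $2500\,\Gamma I\ge12A-Q/4$. Comparing with \eqref{eq:r} proves the lemma.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the chain rule, the expected values of $I$ over all blocks sum to at most the entropy of $z$, which is at most $\log k$. By Lemma~\ref{lem:block}, the expected regret under any prior is at most
\[
21\lceil T/B\rceil+2500\,\Gamma\log k\le11\eps T+21+5000\,\bar C\log_2(4/\eps)\log k .
\]
Let $\bar C$ decrease to $\Cert(\eps)$.
\end{proof}

\subsection{A hypothesis on the class is needed}\label{sec:need}

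Let $a=T^{-1/8}$ and $m=\lceil T^{7/8}\rceil$. Take actions $y_j,u_j,u_j'$ for $j\le m$. Distinct actions are at distance $1$, except that $\Delta(u_j,u'_j)=0$. Let $\F$ be the convex hull of $\pm1$ and the functions $f_j=\mathbf 1_{u_j}-a\mathbf 1_{y_j}$. We show that $R_T=\Omega(T^{7/8})$, whereas $\Phi_T=O(T^{5/6})$.

Let the adversary play one uniformly random $f_j$ throughout. The learner sees zeros until it plays an action with index $j$. With probability at least $\frac12$, this index is not among the first $\lfloor m/2\rfloor$ that it would try. On that event its regret is at least $\min\{\lfloor m/2\rfloor,aT\}$, and its regret is never negative.

Now let $\eps=T^{-1/6}$. Up to a constant, each $f\in\F$ equals $\sum_j\gamma_jf_j$, where $\gamma_j=f(u_j)-f(u_j')\ge0$ and $\sum_j\gamma_j\le1$. Put weight $4a^2/\eps^2$ on each pair $(u_j,u_j')$. The price is at most $(4a^2/\eps^2)(1+3am)=O(T^{5/6})$. A change of energy less than $1$ moves each $a\gamma_j$ by less than $\eps/2$. So this design is a certificate unless $\xs=u_j$ for some $j$. In that case $f$ is constant, and it suffices to add weight $4/\eps^2$ on $(u_j,u_j')$, at price $4/\eps$.

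\section{The Lower Bound}

The proof below also applies to continuous losses on a cube, with designs taken to be finite measures on pairs.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a learner whose worst-case regret is at most $R_T+1$, and extend it arbitrarily to all real feedback. Let $R=R_T+3$ and $\eps\ge96R/T$. Fix $f\in\F$ with minimizer $\xs$, and put $x_0=\xs$. We build an $\eps$-certificate for $(f,\xs)$.

\emph{The drift.} Let $L=\lfloor\log_2T\rfloor+1$. Following \cite{DDKP}, let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(32L^2)$. Each $W_t$ is a sum of at most $L$ of them, so
\[
\Pr\big(\max_t|W_t|>\tfrac12\big)\le2Te^{-4L}\le1/T .
\]
For $v\in\frac14\F$, let $\Pr_v$ be the law of the actions and observations when $\ell_t=v-v(\xs)+W_t$. If $|W_t|\le\frac12$, this loss is $v$ plus a constant in $[-\frac34,\frac34]$, so it lies in $\F$. Let $G_v=\sum_tg_v(x_t)$ and let $M$ be the total movement. The drift cancels from the regret, and $G_v+M\le2T$ always. Therefore
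\begin{equation}\label{eq:lowreg}
\E_v[G_v+M]\le R .
\end{equation}

\emph{The design.} Let $u=f/12$ and define
\[
w_e=L^2\,\E_u\big|\{t:(x_t,x_{\rho(t)})=e\}\big| .
\]
The intervals $(\rho(t),t]$ are distinct dyadic intervals, with at most $L$ different lengths. So each round lies in at most $L$ of them, and equals $\rho(t)$ for at most $L$ values of $t$. By the triangle inequality and \eqref{eq:lowreg}, the price of $w$ is at most
\begin{equation}\label{eq:lowprice}
L^2\,\E_u\big[L(1+M)+12(1+L)G_u+\eps T\big]=O(L^3\eps T).
\end{equation}

\emph{Testing.} Let $Y_t$ be the observation on round $t$, and let $Y_0=0$. Under $\Pr_v$ we have $Y_t=Y_{\rho(t)}+v(x_t)-v(x_{\rho(t)})+\xi_t$. The chain rule gives $\mathrm{KL}(\Pr_u\|\Pr_v)=16\,\En_w(v-u)$. Call $v\in\frac14\F$ \emph{costly} if
\[
\Pr_u(G_v\ge\eps T/24)\ge\tfrac12 .
\]
By \eqref{eq:lowreg} and Markov's inequality, this event has probability at most $\frac14$ under $\Pr_v$. For a costly $v$, Pinsker's inequality thus gives $\mathrm{KL}(\Pr_u\|\Pr_v)\ge\frac18$, and hence $\En_w(12(v-u))\ge1$.

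Now take $f'\in\F$ with $g_{f'}(\xs)\ge\eps$. Let $h=f'-f$ and $v_\pm=(f\pm h)/12$. If one of $v_\pm$ is costly, then $\En_w(h)\ge1$.

\emph{Symmetric classes.} Here both $v_+$ and $v_-$ lie in $\frac14\F$. Let $y$ minimize $f'$. For every action $x$,
\[
g_{v_+}(x)+g_{v_-}(x)\ge v_+(x)-v_+(y)+v_-(x)-v_-(\xs)=\frac{2g_f(x)+g_{f'}(\xs)}{12}\ge\frac\eps{12}.
\]
So $G_{v_+}+G_{v_-}\ge\eps T/12$ always, and one of $v_\pm$ is costly. Thus $w$ is a certificate. Taking $\eps=96R/T$ in \eqref{eq:lowprice} gives $\Phi_T=O(RL^3)$.

\emph{General classes.} Add the design
\[
w'_e=\frac{16}{\eps^2T}\,\E_u\big|\{t:(x_t,\xs)=e\}\big|,
\]
whose price is at most $16(3+\eps)/\eps^2$. Suppose that $\En_{w'}(h)<1$. By Cauchy--Schwarz, $\E_u\sum_t|h(x_t)-h(\xs)|\le\eps T/4$. So this sum is at most $\eps T/2$ with probability at least $\frac12$. Since $g_{f'}(x)\ge\eps+h(x)-h(\xs)$ for all $x$, the function $v_+=f'/12$ is costly. Thus $w+w'$ is a certificate. Taking $\eps=\max\{96R/T,\,T^{-1/3}\}$ completes the proof.
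\end{proof}

\section{Learning Linear and Smooth Losses}

\subsection{Constructing certificates}

For $S\subseteq K$ let $\osc_Sh=\max_Sh-\min_Sh$. A \emph{$\delta$-test on $S$} for a set of functions is a design on $S\times S$ such that $\En_w(h)\ge1$ for each of these functions with $\osc_Sh\ge\delta$. Its \emph{cost} is $\sum_ew_e(\Delta(e)+\delta)$.

\begin{lemma}\label{lem:peel}
Let $\eps\le1$. Suppose that for all nonempty $S\subseteq K$ and $\delta\in[\eps,3]$ there is a $\delta$-test on $S$ for $\F-\F$ of cost at most $U$. Then $\Cert(\eps)=O(U\log(6/\eps))$.
\end{lemma}

\begin{proof}
Given $(f,\xs)$, add up the tests for $\delta=\eps,2\eps,4\eps,\ldots\le3$ on the sets $S_\delta=\{x:g_f(x)\le2\delta\}$. A pair in $S_\delta$ has unit price at most $\Delta(e)+5\delta$, which gives the stated total.

Let $g_{f'}(\xs)\ge\eps$ and let $y$ minimize $f'$. Then $h=f'-f$ satisfies $h(\xs)-h(y)\ge\eps+g_f(y)$. Choose $\delta$ from the list with $\delta\le\eps+g_f(y)<2\delta$. Both $\xs$ and $y$ lie in $S_\delta$, so $\osc_{S_\delta}h\ge\delta$ and $h$ has energy at least $1$.
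\end{proof}

We use the Kiefer--Wolfowitz theorem \cite{KW} in the following form. If finitely many linear functionals $\phi_e$ span a space of dimension $d$, there is a probability vector $w$ such that $\max_e\phi_e(h)^2\le d\sum_ew_e\phi_e(h)^2$ for all $h$.

\begin{lemma}\label{lem:chain}
Let $\delta\le3$. A linear space of functions on $S$ of dimension at most $d$ has a $\delta$-test of cost $O\big((d/\delta+\Lambda_d/\delta^2)\log^3(6/\delta)\big)$.
\end{lemma}

\begin{proof}
Let $J\ge0$ be the least integer with $2^{-J}\le\delta$, and fix an order on $S$. For $0\le j\le J$, partition $K$ into $N(2^{-j})$ cells of diameter at most $2^{-j}$. For $x\in S$, let $x^{(j)}$ be the first element of $S$ in the cell of $x$, and let $x^{(J+1)}=x$. The point $x^{(0)}$ does not depend on $x$.

The \emph{links of level $j$} are the pairs $e=(x^{(j)},x^{(j+1)})$. They have length at most $2^{1-j}$, and their functionals $\partial_e$ span a space of some dimension $d_j\le d$. For $j<J$ they involve at most $N(2^{-j})+N(2^{-j-1})-1$ points, because the first element of $S$ is a representative at both levels. Hence $d_j\le2(N(2^{-j-1})-1)$, and so $2^{1-j}d_j\le8\Lambda_d$. For $j=J$ we have $2^{1-j}d_j\le2\delta d$.

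Let $w^j$ be the Kiefer--Wolfowitz vector on the links of level $j$, and put
\[
w=\frac{4(J+1)^2}{\delta^2}\sum_{j=0}^Jd_jw^j .
\]
This design has the stated cost. If $\osc_Sh\ge\delta$, then some link has $|\partial_eh|\ge\delta/(2J+2)$, and therefore $\En_w(h)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Enlarge $\F$ to all functions in the linear space with values in $[-1,1]$. This class is symmetric. Lemmas~\ref{lem:peel} and~\ref{lem:chain} give $\Cert(\eps)=\tO(d/\eps+\Lambda_d/\eps^2)$ for $1/T\le\eps\le1$. Apply Theorem~\ref{thm:upper} with
\[
\eps=\max\big\{(d\log k/T)^{1/2},\ (\Lambda_d\log k/T)^{1/3}\big\},
\]
or use $R_T\le2T$ if this exceeds $1$.
\end{proof}

\subsection{Continuum-armed bandits with H\"older losses}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Constants may depend on $\alpha$ and $D$. We show that $\Cert(\eps)$ is, up to logarithmic factors,
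\begin{equation}\label{eq:holder}
\eps^{-1-D/\alpha}+\eps^{-2-(D-1)/\alpha},
\end{equation}
and that the second term is absent when $\Delta=0$. Balancing \eqref{eq:holder} against $\eps T$ gives the stated exponents. The class is symmetric, so both parts of Theorem~\ref{thm:main} apply.

\emph{Upper bound.} Restrict the learner to a grid of spacing at most $T^{-1/\min\{\alpha,1\}}$. This adds $O(1)$ to the regret, and $\log k=O(\log T)$. Fix a subset $S$ of the grid and $\delta\in[\eps,3]$, and cut $[0,1]^D$ into cubes of side $r$. On each cube, every $h\in\F-\F$ is within $O(r^\alpha)$ of a polynomial of degree less than $\alpha$. Let $d_0$ be the dimension of the space of such polynomials.

In each cube, consider the functionals that evaluate a polynomial at the points of $S$ in that cube. Choose among them a basis of their span with maximal determinant \cite{AK}. By Cramer's rule, each of the functionals is a combination of the basis with coefficients in $[-1,1]$. Let $S'\subseteq S$ be the set of chosen points, at most $d_0$ per cube. For every constant $b$ we get $\max_S|h-b|\le d_0\max_{S'}|h-b|+O(r^\alpha)$, and therefore
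\[
\osc_Sh\le d_0\osc_{S'}h+O(r^\alpha).
\]
Choose $r=\Theta(\delta^{1/\alpha})$ so that the last term is at most $\delta/2$. Then a $\delta/(2d_0)$-test on $S'$ for all functions is a $\delta$-test on $S$ for $\F-\F$.

Apply Lemma~\ref{lem:chain} with $d=|S'|=O(\delta^{-D/\alpha})$. Since $N(s)\le(2/s)^D$, we have $\Lambda_d\le2d^{1-1/D}$. When $\Delta=0$ we have $\Lambda_d=0$. Lemma~\ref{lem:peel} now gives the upper bound \eqref{eq:holder}.

\emph{Lower bound.} We work on the whole cube. Values of $\eps$ above a small constant contribute $\Omega(T)$ to the infimum defining $\Phi_T$, so assume that $\eps$ is small. Take $f=0$ and let $\xs$ be a corner. Fix a smooth $\psi:\mathbb R^D\to[0,1]$ supported in $(-\frac12,\frac12)^D$ with $\psi(0)=1$, and let $r$ be a large constant times $\eps^{1/\alpha}$. The class contains $m=\Omega(r^{-D})$ translates $h_1,\dots,h_m$ of $-\eps\psi(\cdot/r)$ with disjoint supports inside the cube. Each has gap $\eps$ at $\xs$.

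A pair $e$ meets at most two supports, so
\[
\sum_j(\partial_eh_j)^2=O\big(\eps^2\min\{1,\Delta(e)/r\}\big)
=O\Big(\eps^2\,\frac{\Delta(e)+\eps}{r+\eps}\Big).
\]
A certificate satisfies $\sum_j\En_w(h_j)\ge m$. Its price is therefore $\Omega(m(r+\eps)/\eps^2)$, which is \eqref{eq:holder}. When $\Delta=0$, the bound $\sum_j(\partial_eh_j)^2\le2\eps^2$ gives the price $\Omega(m/\eps)$.
\end{proof}

\section{Online Pricing with Patient Buyers}

We prove Theorem~\ref{thm:price} by a reduction to Theorem~\ref{thm:lin}. We may assume $P^6\le T$, since otherwise the claim is trivial. Let $m=\lceil T^{1/3}/P^2\rceil$ and $n=\lceil T/P\rceil$, and add buyers of value zero after day $T$.

We use one fact about buyers: if the lowest price in a buyer's window falls by at most $\delta$, her payment falls by at most $\delta$. In particular, rounding a schedule down to multiples of $1/m$ loses at most $T/m$.

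\paragraph{The bandit problem.}
An action $x$ is a price sequence with values in $\{0,\frac1m,\dots,1\}$, together with a \emph{type}. The type consists of a period $q\le P$ of the sequence and a residue modulo $q$ at which the sequence attains its minimum. Days with this residue are \emph{sale days}. Let $\Delta(x,y)=|\min x-\min y|$ if $x$ and $y$ have the same type, and $\Delta(x,y)=1$ otherwise.

Let $s_t(x)$ be the first sale day in $((t-1)P,tP]$, and let $I_t(x)=(s_t(x),s_{t+1}(x)]$. For $t\le n$ define
\[
\ell_t(x)=-\frac1{2P}\sum_{s\in I_t(x)}\rev_s(x)\ \in[-1,0].
\]
These intervals cover $(P,T]$, so the total revenue of $x$ is at most $P-2P\sum_t\ell_t(x)$.

There are at most $P^2$ types, and $I_t(x)$ depends only on the type. Within a type, $\rev_s(x)$ is a function of the minimum of $x$ over one of at most $P(P+1)$ cyclic windows, and this minimum takes $m+1$ values. So all the $\ell_t$ and the constants lie in a known space of dimension $d=O(P^4m)$. Also $\log k=O(P\log T)$, and $N(r)\le P^2\lceil1/r\rceil$ gives $\Lambda_d\le2P^2$. By Theorem~\ref{thm:lin}, there is a learner for $n$ rounds whose regret is at most
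\[
R=\tO\big(\sqrt{P^5mn}+Pn^{2/3}\big).
\]

\paragraph{Posting prices.}
Given actions $x_1,\dots,x_n$, set $x_{n+1}=x_{n+2}=x_n$. On day $s$ the seller charges the price of $x_t$, where $t$ is the largest index with $s_t(x_t)<s$, or $t=1$ if there is none.

The prices up to day $tP+1$ depend only on $x_1,\dots,x_t$. Since $\tau\le P$, the seller may therefore choose $x_{t+3}$ after day $(t+1)P$, when it has seen all buyers in $I_t(x_t)$.

\begin{lemma}\label{lem:rev}
The seller's revenue is at least $-2P\sum_{t\le n}\ell_t(x_t)-4P\sum_{t<n}\Delta(x_t,x_{t+1})$. If $x_t=x_{t+1}=x_{t+2}$, the payments in $I_t(x_t)$ reveal $\ell_t(x_t)$.
\end{lemma}

\begin{proof}
Let $\delta_t=\Delta(x_t,x_{t+1})+\Delta(x_{t+1},x_{t+2})$. Call $t$ \emph{regular} if these three actions have the same type. For regular $t$, every day of $I_t(x_t)$ is priced by the index $t$. So these intervals are disjoint.

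Consider a buyer who arrives in such an interval. If her window ends inside it, she pays $\rev_s(x_t)$. Otherwise her window contains the sale day $s_{t+1}(x_t)$, and its lowest price under $x_t$ is $\min x_t$. All prices that she actually sees come from $x_t$, $x_{t+1}$ and $x_{t+2}$, so the lowest lies in $[\min x_t-\delta_t,\ \min x_t]$. She therefore pays at least $\rev_s(x_t)-\delta_t$, and exactly $\rev_s(x_t)$ if $\delta_t=0$.

A regular $t$ thus contributes revenue at least $-2P\ell_t(x_t)-2P\delta_t$. For any other $t$ we have $\delta_t\ge1$, so this expression is at most zero. Summing over $t$ proves the lemma.
\end{proof}

It remains to deal with feedback that is delayed, and valid only while the action is held fixed. As in \cite{KLM1}, we use the random marking technique of \cite{DHK}.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Draw independent fair bits $\omega_1,\omega_2,\dots$, and \emph{mark} round $t$ if $(\omega_t,\omega_{t+1},\omega_{t+2})=(0,0,1)$. Let $x_1=x_2=x_3$ be the learner's first action. For $t\le n-3$, if $t$ is marked, pass $\ell_t(x_t)$ to the learner and let $x_{t+3}$ be its next action. Otherwise let $x_{t+3}=x_{t+2}$.

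Marked rounds are at least three apart. So $x_t=x_{t+1}=x_{t+2}$ for marked $t$, and by Lemma~\ref{lem:rev} the required feedback is available.

Given the bits, the learner faces the fixed sequence of marked losses, which we pad with zeros. The action $x_t$ depends on the bits only through $\omega_1,\dots,\omega_{t-1}$. It is therefore independent of the event that $t$ is marked, which has probability $\frac18$. Hence, for every action $x$,
\[
\E\Big[\frac18\sum_{t\le n}\big(\ell_t(x_t)-\ell_t(x)\big)+\sum_{t<n}\Delta(x_t,x_{t+1})\Big]\le R .
\]
By Lemma~\ref{lem:rev}, the seller's regret against $x$ is at most $P+16PR$. Adding the rounding loss gives
\[
\frac Tm+P+16PR=\tO\Big(\frac Tm+P^3\sqrt{mT}+P^{4/3}T^{2/3}\Big)=\tO\big(P^2T^{2/3}\big).\qedhere
\]
\end{proof}

\end{document}
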